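# When Do Local Steps Help? Minimax Rates under Heterogeneity and Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of distributed stochastic convex optimization with $M$ clients, $R$ communication rounds and $K$ local steps. The result covers gradient heterogeneity $\zeta$, Hessian heterogeneity $\tau$, and a Lipschitz derivative of any order $p\ge2$. Outside one explicit parameter window, our upper and lower bounds agree up to a factor $\mathcal O(\log^2 M)$. For identical clients with a $Q$-Lipschitz Hessian, our algorithm attains the term $\sqrt{Q\sigma}B^2/(K^{1/4}R^2)$. This closes the gap between the upper bound of Yuan & Ma (2020) and the lower bound of Woodworth et al. (2021). The main idea is that a client can measure a small change in its gradient by probing far away and interpolating, so that local noise shrinks with the local displacement. The lower bound holds for all randomized algorithms, even when the clients share a minimizer.

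## 1. Introduction

Federated algorithms take many local steps between communications, in the hope that local computation can replace communication. Proving that it can has been difficult. For identical smooth convex clients, no method improves by more than logarithmic factors on the better of accelerated minibatch SGD and accelerated SGD on one client (Woodworth et al., 2021). For arbitrary heterogeneous clients, accelerated minibatch SGD is already optimal (Woodworth et al., 2020; Patel et al., 2024).

Any advantage must therefore come from further structure. Crawshaw et al. (2025) looked for it in separable logistic regression. They showed that Local GD converges with every stepsize, but their rate does not improve on that of GD. They asked for a provable benefit of local steps, and for general problem classes in which the worst-case barriers can be passed.

Two kinds of general structure have been studied at length: similarity between clients and higher-order smoothness. For the second, the optimal rate was unknown even for identical clients. This leads to the question:

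> ***Exactly how much can local steps gain from client similarity and higher-order smoothness?***

**Table 1.** Error in addition to the statistical term $\sigma B/\sqrt{MKR}$, up to constants and logarithms. Parameters are defined in Sections 3 and 4.1.

| Result | Setting | Additional error |
|---|---|---|
| Accelerated minibatch SGD (Lan, 2012) | any | $HB^2/R^2$ |
| Accelerated SGD on one client (Lan, 2012) | identical clients | $\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}$ |
| Local SGD (Woodworth et al., 2020) | $\zeta<\infty$ | includes $\frac{(H\zeta^2B^4)^{1/3}}{R^{2/3}}$ |
| FedAc (Yuan & Ma, 2020) | identical, $p=2$ | includes $\frac{(Q\sigma^2B^5)^{1/3}}{K^{1/3}R^{4/3}}$ |
| Lower bound (Woodworth et al., 2021) | identical, $p=2$ | $\frac{HB^2}{K^2R^2}+\min\big\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt{KR}},\frac{\sqrt{Q\sigma}B^2}{K^{1/4}R^2}\big\}$ |
| **Theorems 4.1 and 4.2** | heterogeneous, any $p$ | $\big(\frac H{K^2}+\Lambda_{\rm noise}+\Lambda_{\rm het}\big)\frac{B^2}{R^2}$ |

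**Contributions.** We show that local steps replace the smoothness constant $H$ in the minibatch rate by a sum of three terms. These account for local optimization, noise and heterogeneity. We give an algorithm that attains this rate with no logarithmic loss, and we prove that each term is necessary. There is one exception: if $Q<\infty$ and $\sigma/\sqrt K<\zeta<\sigma\sqrt{R/K}$, our bounds can differ by a further factor of at most $R^{1/4}$.

One consequence concerns linear speedup. Consider identical clients with a Lipschitz Hessian and $n$ oracle calls each. Then $\widetilde\Theta((M^2n)^{1/7})$ rounds are necessary and sufficient to reach the centralized error. Accelerated minibatch SGD uses $(Mn)^{1/4}$ rounds, and the FedAc guarantee requires $M^{1/2}n^{1/6}$.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the model and the algorithm. Section 4 states the results and outlines the proofs. Section 5 discusses limitations. The appendices contain complete proofs.

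**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. Constants $c_p,C_p$, and those hidden by $\mathcal O$ and $\Omega$, depend only on $p$. A tilde also hides logarithmic factors.

## 2. Related Work

**Minimax rates with intermittent communication.** The closest work is Woodworth et al. (2021). They settled the case of identical smooth clients, proved the lower bound in Table 1, and left its tightness open. Our noise lower bound is their construction, extended to every $p$. It uses the rare-reveal oracle of Arjevani et al. (2023) and random rotations as in Woodworth & Srebro (2016). Splitting a chain between two groups of clients is due to Arjevani & Shamir (2015). Patel et al. (2024) showed that a shared minimizer does not remove the barrier $HB^2/R^2$.

**Local methods for similar clients.** Khaled et al. (2020), Woodworth et al. (2020) and Patel et al. (2024, 2026) analyze Local SGD under heterogeneity assumptions. With exact gradients, the term $\tau B^2/R^2$ is attained by accelerated proximal methods (Kovalev et al., 2022; Jiang et al., 2024). Our outer loop is a stochastic version of the Monteiro–Svaiter (2013) scheme used by Jiang et al. Our inner loop follows Lan (2012), and its tolerance of bias is related to d'Aspremont (2008). For gradient heterogeneity we use a consensus penalty, as in Hanzely et al. (2020).

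**Higher-order smoothness.** Yuan & Ma (2020) use a Lipschitz Hessian to bound the bias caused by averaging noisy local iterates. Bullins et al. (2021) use an additional oracle for stochastic Hessian-vector products. We use only stochastic gradients, with no control over their randomness. Our estimator adapts the high-order finite differences of derivative-free stochastic approximation (Fabian, 1967; Polyak & Tsybakov, 1990).

**Logistic regression.** Wu et al. (2024) and Crawshaw et al. (2025) obtain acceleration from large stepsizes on separable data. Crawshaw & Liu (2026), Wen et al. (2026) and Gong & Li (2026) sharpen the single-machine analysis. These results exploit the exponential tail of the loss, which we do not assume.

## 3. Problem Setup

Client $m\in\{1,\dots,M\}$ holds $F_m:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1M\sum_mF_m$, which has a minimizer $w_*$ with $\|w_*\|\le B$. The dimension is arbitrary. For all $m$ and $w$ we assume:

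1. **Convexity and smoothness:** $0\preceq\nabla^2F_m(w)\preceq HI$.
2. **Noise:** an oracle call returns a vector $g_m(w)$ with mean $\nabla F_m(w)$ and $\mathbb E\|g_m(w)-\nabla F_m(w)\|^2\le\sigma^2$. Each call uses fresh, unobserved randomness.
3. **Heterogeneity:** $\|\nabla F_m(w)-\nabla F(w)\|\le\zeta$ and $\|\nabla^2F_m(w)-\nabla^2F(w)\|\le\tau$.
4. **Higher-order smoothness:** $\nabla^pF_m$ is $Q$-Lipschitz, for an integer $p\ge2$.

Here $H,B,\sigma\in(0,\infty)$, $\tau\in[0,H]$, $\zeta\in[0,\infty]$ and $Q\in(0,\infty]$. Taking $\tau=H$, $\zeta=\infty$ or $Q=\infty$ removes the corresponding assumption.

An algorithm knows these parameters. In each of $R$ rounds, each client makes at most $K$ calls to its own oracle. A query may depend on shared randomness, on all replies from earlier rounds, and on that client's replies in the current round. The *error* of the output $\hat w$ is $\mathbb EF(\hat w)-F(w_*)$.

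Our algorithm needs local estimates of gradient differences. Given an anchor point $y$, define
$$G_m(v)=F_m(y+v)-F_m(y)-\langle\nabla F_m(y),v\rangle .$$
A *$(\beta,\omega,\nu)$-estimator* is a procedure $D_m$, using fresh calls, such that for every $v$,
$$\|\mathbb ED_m(v)-\nabla G_m(v)\|\le\beta\|v\|,\qquad \mathbb E\|D_m(v)-\mathbb ED_m(v)\|^2\le\omega^2\|v\|^2+\nu^2 .$$

Algorithm 1 minimizes $\Psi=F+P$, where $P$ is a known convex $\kappa$-smooth penalty. We take $P=0$ and $\kappa=0$ except in one step of Appendix A.1.

> **Algorithm 1.** Input: $\mu>0$, integers $T,J\ge1$, estimators $D_m$.
>
> Set $w_0=x_0=0$ and $S=T(T+1)/2$. For $i=1,\dots,J$:
>
> 1. Set $y=\frac{(i-1)w_{i-1}+2x_{i-1}}{i+1}$.
> 2. *First round.* Let $h$ be $\nabla P(y)$ plus the average of $K$ calls per client at $y$.
> 3. *Second round.* Each client sets $z_0=v_0=0$ and, for $t=1,\dots,T$, computes
> $$q_t=\frac{(t-1)v_{t-1}+2z_{t-1}}{t+1},\quad z_t=\frac{Sz_{t-1}-\frac t\mu\big(h+D_m(q_t)\big)}{S+t},\quad v_t=\frac{(t-1)v_{t-1}+2z_t}{t+1}.$$
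> It sends $v^m=v_T$ and $\hat g^m=\sum_t\frac tS\,g_m(y+q_t)$, computed from $T$ fresh calls.
> 4. Set $w_i=y+\frac1M\sum_mv^m$ and $x_i=x_{i-1}-\frac i{8\mu}\big(\nabla P(y)+\frac1M\sum_m\hat g^m\big)$.
>
> Output $w_J$.

Each client exchanges a constant number of vectors per round.

## 4. Convergence Analysis

### 4.1 Statement of Results

Let $s=\sigma/\sqrt K$. This is the accuracy to which one client can measure a gradient in one round. Define
$$\Lambda_{\rm noise}=\min\Big\{H,\ \frac{sR^{3/2}}B,\ Q^{1/p}s^{1-1/p}\Big\},\qquad \Lambda_{\rm het}=\min\Big\{\tau,\ \frac{\zeta R}B,\ Q^{1/p}\zeta^{1-1/p}\Big\},$$
with the convention $\infty\cdot0=0$, and
$$\mathcal E=\Big(\frac H{K^2}+\Lambda_{\rm noise}+\Lambda_{\rm het}\Big)\frac{B^2}{R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},\ HB^2\Big\}.$$

**Theorem 4.1 (upper bound).** Let $R\ge2$. If $Q=\infty$ or $\zeta\notin(s,s\sqrt R)$, some algorithm has error at most $C_p\mathcal E$ on every instance. In the remaining case, some algorithm has error at most $C_pR^{1/4}\mathcal E$.

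**Theorem 4.2 (lower bound).** Let $M\ge2$. For every randomized algorithm there is an instance on which its error is at least $c_p\,\mathcal E/\log^2(eM)$. All clients in this instance have a common minimizer.

The two theorems match whenever $\zeta=0$, $\zeta=\infty$ or $Q=\infty$. In particular, they cover identical clients and clients with bounded Hessian heterogeneity, for every $Q$ and $p$. In the matching cases, additionally bounding the heterogeneity at the optimum cannot improve the rate beyond the logarithmic factor.

**Corollary 4.3 (rounds for linear speedup).** Let $H=B=\sigma=Q=1$, $\zeta=\infty$, $n=KR$ and $M\le n^3$. Set
$$R_*=\sqrt\tau\,(Mn)^{1/4}+(M^pn)^{1/(3p+1)} .$$
If $R\ge\max\{2,R_*\}$, error $\mathcal O(1/\sqrt{Mn})$ is attainable. Conversely, for fixed $C$ and all sufficiently large $M$, error at most $C/\sqrt{Mn}$ on every instance requires $R=\widetilde\Omega(R_*)$.

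**Corollary 4.4 (logistic regression).** Let $F_m$ be the logistic risk of a distribution with features in the unit ball, and let each call use one fresh example. For $K\ge3$ and $R\ge2$, Algorithm 1 can be tuned so that
$$\mathbb EF(\hat w)-\min_{\|u\|\le B}F(u)=\widetilde{\mathcal O}\Big(\Big(\tau+\frac1{\sqrt K}\Big)\frac{B^2}{R^2}+\frac B{\sqrt{MKR}}\Big).$$

This corollary does not require separability. If the data have margin $\gamma$, choosing $B=\log(MKR)/\gamma$ makes the comparator loss at most $1/(MKR)$.

### 4.2 Proof Overview

**Estimating differences.** Two estimators are immediate.

- The *null* estimator $D_m=0$ has parameters $(H,0,0)$ and uses no calls.
- The *plain* estimator $D_m(v)=g_m(y+v)-g_m(y)$ has parameters $(0,0,\sqrt2\sigma)$ and uses two calls.

The noise of the plain estimator persists as $v\to0$, so it limits the method to single-client accuracy. To avoid this, we probe at a fixed distance $\rho$ and scale the answer down. For $p=2$, one could use
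$$\frac{\|v\|}\rho\Big(g_m\big(y+\rho\tfrac v{\|v\|}\big)-g_m(y)\Big).$$
Its noise is of order $\sigma\|v\|/\rho$, and its bias is of order $Q\rho\|v\|$. Polynomial interpolation gives the general version.

**Lemma 4.5 (amplified estimator).** If $Q<\infty$, then for every $\rho>0$ there is an estimator using at most $p$ calls with
$$\beta=2p^{3/2}Q\rho^{p-1}/p!,\qquad\omega=\sqrt2\,p\sigma/\rho,\qquad\nu=0 .$$

**Local phase.** Errors proportional to $\|v\|$ can be absorbed by quadratic regularization. Each client therefore produces a good point together with an affine lower bound on its objective. Write $\theta_t=t/S$ and
$$L_m(u)=\sum_t\theta_t\big(G_m(q_t)+\langle\nabla G_m(q_t),u-q_t\rangle\big)\le G_m(u).$$

**Lemma 4.6.** Fix $y$ and $h$, and let $\mu\ge8H/T^2+12\beta+14\omega/\sqrt T$. There is a random variable $Y_m$ with $\mathbb EY_m\le4\nu^2/(\mu T)$ such that, simultaneously for all $u$,
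$$\langle h,v^m\rangle+G_m(v^m)+\tfrac\mu4\|v^m\|^2\le\langle h,u\rangle+L_m(u)+\tfrac{3\mu}2\|u\|^2+Y_m .$$

**Global phase.** The local lower bounds average to a lower bound on $\Psi$. The fresh calls estimate its slope without bias, with variance reduced by a factor $M$. This supports acceleration across rounds.

**Proposition 4.7.** Let $M\ge1$, $T\le K$ and
$$\mu\ge\mu_0:=8H/T^2+12\beta+14\omega/\sqrt T+4(\tau+\kappa).$$
Put $V=(4\nu^2+3\sigma^2/M)/T$. For every $u_*$ with $\|u_*\|\le B$,
$$\mathbb E\Psi(w_J)-\Psi(u_*)\le\frac{8\mu B^2}{J^2}+\frac{JV}\mu .$$
With $\mu=\max\{\mu_0,\sqrt{J^3V}/B\}$, the right side is at most $8\mu_0B^2/J^2+9B\sqrt{V/J}$.

For the amplified estimator, $\mu_0$ contains $s/\rho+Q\rho^{p-1}$. Balancing these two terms gives $Q^{1/p}s^{1-1/p}$.

**Lower bound.** We use a randomly rotated chain whose links have curvature $\lambda$ and slope at most $a$. Assumption 4 allows $\lambda$ of order $Q^{1/p}a^{1-1/p}$. With $a\approx s$, noise lets the clients discover only $\mathcal O(\log M)$ links per round. With $a\approx\zeta$, alternate links can be given to different clients, and only one link is discovered per round.

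### 4.3 Comparison to the Homogeneous Case

Take $\zeta=0$ and $p=2$, and let $X=\sqrt{Qs}\,B^2/R^2$ be our Hessian-dependent term. The FedAc term in Table 1 equals $X^{2/3}(sB)^{1/3}$. Higher-order smoothness is useful only if $X\le sB/\sqrt R$. Throughout that range, the FedAc term is at least $R^{1/6}X$. So the lower bound of Woodworth et al. (2021) was tight, and the gap lay in the upper bound.

## 5. Discussion

**Choice of problem class.** Our model permits one gradient evaluation per sample. If a client can evaluate the same smooth sample at two points, it obtains proportional noise directly, and our noise lower bound need not apply. A bound like Corollary 4.4 can also be derived in that way. Our algorithm probes away from its iterates, so the assumptions must hold at the probe points too.

**Usefulness of local steps.** Suppose the term $HB^2/R^2$ dominates the minibatch rate. Outside the exceptional window, and up to the logarithmic factor, a large improvement is possible exactly when
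$$K\gg1,\qquad\Lambda_{\rm noise}\ll H,\qquad\Lambda_{\rm het}\ll H .$$
This describes the best algorithm. It does not decide the conjecture of Crawshaw et al. (2025) about unmodified Local GD.

**Future extensions.** We have not closed the window $s<\zeta<s\sqrt R$ for finite $Q$. Our method for the term $\zeta B/R$ uses the plain estimator, and we do not know how to combine it with amplification. The exact dependence on $\log M$ is also open.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 4.1

**Proof of Lemma 4.5.** Return $0$ if $v=0$. If $\|v\|\ge\rho$, use the plain estimator. It is unbiased, and its variance is at most $2\sigma^2\le\omega^2\|v\|^2$.

Otherwise put $t=\|v\|/\rho$, take the nodes $\chi_j$ and weights $c_j(t)$ from Lemma B.1, and return
$$D_m(v)=\sum_{j=1}^pc_j(t)\,g_m\big(y+\rho\chi_jv/\|v\|\big).$$
The calls are independent, so the variance is at most $\sigma^2\sum_jc_j(t)^2\le2p^2t^2\sigma^2$. The bias bound is (5). ∎

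**Proof of Lemma 4.6.** Drop the index $m$. Let $S_t=t(t+1)/2$, and let $l_t$ be the linearization of $G$ at $q_t$. The updates give
$$S_tv_t=S_{t-1}v_{t-1}+tz_t,\qquad v_t-q_t=\tfrac t{S_t}(z_t-z_{t-1}).$$
Smoothness, $l_t\le G$ and $t^2\le2S_t$ imply
$$S_tG(v_t)\le S_{t-1}G(v_{t-1})+t\,l_t(z_t)+H\|z_t-z_{t-1}\|^2.\tag{1}$$

The point $z_t$ minimizes $t\langle h+D(q_t),z\rangle+\frac{t\mu}2\|z\|^2+\frac{\mu S}2\|z-z_{t-1}\|^2$. By strong convexity, for all $u$,
$$t\langle h+D(q_t),z_t-u\rangle+\tfrac{t\mu}2\big(\|z_t\|^2-\|u\|^2\big)\le\tfrac{\mu S}2\big(\|u-z_{t-1}\|^2-\|u-z_t\|^2-\|z_t-z_{t-1}\|^2\big).\tag{2}$$

Write $D(q_t)=\nabla G(q_t)+b_t+\xi_t$, where $b_t$ is the conditional bias and $\xi_t$ is a martingale difference. Put $Z=\sum_t\theta_t\|z_t\|^2$. Add (1) and (2), sum over $t$, and divide by $S$. Since $v_T=\sum_t\theta_tz_t$ and $H/S\le\mu/4$,
$$\langle h,v_T\rangle+G(v_T)+\tfrac\mu2Z\le\langle h,u\rangle+L(u)+\mu\|u\|^2-\tfrac\mu4\sum_t\|z_t-z_{t-1}\|^2+\sum_t\theta_t\langle b_t+\xi_t,u-z_t\rangle .$$

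Let $\bar\xi=\sum_t\theta_t\xi_t$. Young's inequality gives
$$\begin{aligned}
\theta_t\langle\xi_t,z_{t-1}-z_t\rangle&\le\tfrac\mu4\|z_t-z_{t-1}\|^2+\theta_t^2\|\xi_t\|^2/\mu,\\
\langle\bar\xi,u\rangle&\le\tfrac\mu4\|u\|^2+\|\bar\xi\|^2/\mu,\\
\langle b_t,u-z_t\rangle&\le\tfrac\mu4\|u\|^2+\tfrac\mu8\|z_t\|^2+3\|b_t\|^2/\mu .
\end{aligned}$$
Since $Z\ge\|v_T\|^2$, the claimed inequality holds with
$$Y=\frac1\mu\Big(\sum_t\theta_t^2\|\xi_t\|^2+\|\bar\xi\|^2+3\sum_t\theta_t\|b_t\|^2\Big)-\sum_t\theta_t\langle\xi_t,z_{t-1}\rangle-\frac\mu8Z,$$
which does not depend on $u$.

All second moments are finite, by induction on $t$. The terms $\langle\xi_t,z_{t-1}\rangle$ have mean zero, and $\mathbb E\|\bar\xi\|^2=\sum_t\theta_t^2\mathbb E\|\xi_t\|^2$. We have $\theta_t\le2/T$, and Lemma B.2 gives $\sum_t\theta_t\|q_t\|^2\le6Z$. Hence
$$\mathbb EY\le\frac{4\nu^2}{\mu T}+\Big(\frac6\mu\Big(\frac{4\omega^2}T+3\beta^2\Big)-\frac\mu8\Big)\mathbb EZ .$$
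The last coefficient is nonpositive because $\mu^2\ge192\omega^2/T+144\beta^2$. ∎

**Proof of Proposition 4.7.** Fix iteration $i$ and let $e=h-\nabla\Psi(y)$, so that $\mathbb E\|e\|^2\le\sigma^2/(MT)$. The function $\Psi-F_m$ is $(\tau+\kappa)$-smooth, and $\tau+\kappa\le\mu/4$. Therefore
$$\begin{aligned}
\Psi(y+v^m)&\le\Psi(y)+\langle\nabla\Psi(y),v^m\rangle+G_m(v^m)+\tfrac\mu8\|v^m\|^2\\
&\le\Psi(y)+\langle h,v^m\rangle+G_m(v^m)+\tfrac\mu4\|v^m\|^2+2\|e\|^2/\mu .
\end{aligned}$$

Define the affine function
$$\ell(y+u)=\Psi(y)+\langle\nabla\Psi(y),u\rangle+\frac1M\sum_mL_m(u).$$
Since $L_m\le G_m$ and $P$ is convex, $\ell\le\Psi$. The slope of $\ell$ is
$$g=\nabla P(y)+\frac1M\sum_m\sum_t\theta_t\nabla F_m(y+q_t^m).$$

Apply Lemma 4.6, use $\langle e,u\rangle\le\frac\mu2\|u\|^2+\frac{\|e\|^2}{2\mu}$, and average over $m$. By convexity of $\Psi$, for all $u$,
$$\Psi(w_i)\le\ell(y+u)+2\mu\|u\|^2+\delta,\qquad\delta=\frac1M\sum_mY_m+\frac{5\|e\|^2}{2\mu}.$$
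Choosing $u=-g/(4\mu)$ gives
$$\Psi(w_i)\le\ell(y)-\|g\|^2/(8\mu)+\delta.\tag{3}$$

Put $a_i=i/(8\mu)$ and $A_i=i(i+1)/(16\mu)$. Then $A_iy=A_{i-1}w_{i-1}+a_ix_{i-1}$ and $a_i^2\le A_i/(4\mu)$. Because $\ell$ is affine and $\ell\le\Psi$,
$$A_i\ell(y)\le A_{i-1}\Psi(w_{i-1})+a_i\Psi(u_*)+a_i\langle g,x_{i-1}-u_*\rangle .$$

Condition on everything except the calls that form the vectors $\hat g^m$. The direction in the update of $x_i$ then has mean $g$ and variance at most $\sigma^2\sum_t\theta_t^2/M\le2\sigma^2/(MT)$. So, conditionally,
$$\tfrac12\mathbb E\|x_i-u_*\|^2\le\tfrac12\|x_{i-1}-u_*\|^2-a_i\langle g,x_{i-1}-u_*\rangle+\frac{A_i}{8\mu}\Big(\|g\|^2+\frac{2\sigma^2}{MT}\Big).$$

Let $\Phi_i=A_i(\Psi(w_i)-\Psi(u_*))+\frac12\|x_i-u_*\|^2$. The last two displays and (3) give
$$\mathbb E\Phi_i\le\mathbb E\Phi_{i-1}+A_i\Big(\mathbb E\delta+\frac{\sigma^2}{4\mu MT}\Big)\le\mathbb E\Phi_{i-1}+\frac{A_iV}\mu .$$
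Sum over $i$, use $\Phi_0\le B^2/2$, and divide by $A_J$. ∎

**Completing the proof of Theorem 4.1.** Take $J=\lfloor R/2\rfloor$ and $u_*=w_*$.

*Step 1: a smaller Hessian heterogeneity.* Suppose $0<\zeta<\infty$ and $Q<\infty$. The function $f=F-F_m$ has gradient norm at most $\zeta$ and a $2Q$-Lipschitz $p$-th derivative. For $\|v\|<\rho$, Lemma B.1 gives
$$\|\nabla f(y+v)-\nabla f(y)\|\le p^{3/2}\big(\sqrt2\,\zeta/\rho+2Q\rho^{p-1}\big)\|v\| .$$
Take $\rho=(\zeta/Q)^{1/p}$ and let $v\to0$. This shows that $\tau$ may be replaced by $\mathcal O(\tau')$, where
$$\tau'=\min\{\tau,Q^{1/p}\zeta^{1-1/p}\}.$$
The same conclusion is immediate when $\zeta\in\{0,\infty\}$ or $Q=\infty$.

*Step 2: the three estimators.* The null estimator with $T=K$ gives error $\mathcal O(HB^2/R^2+\sigma B/\sqrt{MKR})$. If $K\le p$, then $H\le p^2\cdot H/K^2$, so this bound suffices and we may go to the last paragraph of the proof. Assume $K\ge p+1$.

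The plain estimator with $T=\lfloor K/3\rfloor$ has $\mu_0=\mathcal O(H/K^2+\tau')$ and $V=\mathcal O(s^2)$.

For the amplified estimator, take $T=\lfloor K/(p+1)\rfloor$ and $\rho=(p!\,s/Q)^{1/p}$. For a universal constant $C$,
$$12\beta+\frac{14\omega}{\sqrt T}\le Cp^{3/2}\Big(\frac Q{p!}\Big)^{1/p}s^{1-1/p},\qquad V\le\frac{Cp\,\sigma^2}{MK}.\tag{4}$$

By Proposition 4.7, the best of the three estimators has error
$$\mathcal O\Big(\Big(\frac H{K^2}+\tau'+\Lambda_{\rm noise}\Big)\frac{B^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\Big).\tag{U1}$$

*Step 3: gradient heterogeneity.* Let $0<\zeta<\infty$. Equip $(\mathbb R^d)^M$ with the inner product $\frac1M\sum_m\langle w^m,u^m\rangle$. For $W=(w^1,\dots,w^M)$ with mean $\bar w$, put
$$\tilde F(W)=\frac1M\sum_mF_m(w^m),\qquad P(W)=\frac\kappa{2M}\sum_m\|w^m-\bar w\|^2,\qquad\kappa=\frac{\zeta R}B .$$
The function $\tilde F$ is convex and $H$-smooth, and $P$ is convex and $\kappa$-smooth. One call per client gives an unbiased gradient of $\tilde F$ with variance at most $\sigma^2$.

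Run Algorithm 1 on $\Psi=\tilde F+P$ with a single virtual client and the plain estimator. The inner updates act separately on each block, so each real client can execute its own block. Communication is needed only to compute $\nabla P(y)$.

The comparator $(w_*,\dots,w_*)$ has norm at most $B$ and value $F(w_*)$. The functions $F-F_m$ are $\zeta$-Lipschitz and sum to zero. Therefore
$$F(\bar w)\le\frac1M\sum_mF(w^m)\le\tilde F(W)+\frac\zeta M\sum_m\|w^m-\bar w\|\le\Psi(W)+\frac{\zeta^2}{2\kappa}.$$
Apply Proposition 4.7 with one client and $\tau=0$. The mean of the output blocks has error
$$\mathcal O\Big(\Big(\frac H{K^2}+\frac{\zeta R}B+\frac{sR^{3/2}}B\Big)\frac{B^2}{R^2}\Big).\tag{U2}$$

*Step 4: comparison with $\mathcal E$.* If $\Lambda_{\rm het}=\tau'$ or $\Lambda_{\rm noise}=H$, use (U1). Otherwise $\Lambda_{\rm het}=\zeta R/B$. If also $\Lambda_{\rm noise}=sR^{3/2}/B$, use (U2).

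In the remaining case, $Q<\infty$ and $\Lambda_{\rm noise}=Q^{1/p}s^{1-1/p}$. Then
$$\tau'\le\max\{1,\zeta/s\}\,\Lambda_{\rm noise},\qquad \frac{sR^{3/2}}B=\frac{s\sqrt R}\zeta\,\Lambda_{\rm het}.$$
So (U1) suffices when $\zeta\le s$, and (U2) suffices when $\zeta\ge s\sqrt R$. In between, the better bound loses at most $\min\{\zeta/s,\,s\sqrt R/\zeta\}\le R^{1/4}$.

Finally, the output $0$ has error at most $HB^2/2$. This supplies the minimum with $HB^2$ in $\mathcal E$. ∎

### A.2 Proof of Theorem 4.2

It suffices to prove a lower bound for each of the four terms of $\mathcal E$ separately.

**The statistical term.** In dimension one, give every client the function $\frac\lambda2(w-\epsilon B)^2$, where $\epsilon=\pm1$. Use Gaussian noise of variance $\sigma^2$, and set
$$\lambda=\min\{H,\ \sigma/(2B\sqrt{MKR})\}.$$
The two transcript laws have Kullback–Leibler divergence at most $2MKR\lambda^2B^2/\sigma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So for one choice of sign, $\epsilon\hat w\le0$ with probability at least $1/4$. The error is then at least $\lambda B^2/8$.

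The other three terms share one construction.

**Step 1: two chains.** For $a,\lambda>0$, define on any Euclidean space
$$\psi(v)=\frac{a^2}\lambda\Big(\sqrt{1+\lambda^2\|v\|^2/a^2}-1\Big).$$
This function has the following properties.

- It is convex, $a$-Lipschitz and $\lambda$-smooth, and $\nabla\psi(v)$ is a multiple of $v$.
- It increases with $\|v\|$, and $\psi(v)\ge\lambda\|v\|^2/3$ when $\|v\|\le a/\lambda$.
- For $k\ge1$, $\|\nabla^k\psi\|\le C_k\lambda^{k-1}a^{2-k}$, with $C_k$ independent of the dimension.

For the last property, restrict $\sqrt{1+\|v\|^2}$ to a unit-speed line. It becomes $\sqrt{b^2+t^2}$ with $b\ge1$, whose derivatives of each positive order are uniformly bounded. Polarization and rescaling give the claim.

Let $N\ge2$ and $c=B/\sqrt N$. For $x\in\mathbb R^N$, set $x_0=c$ and define the *links* $\Delta_j=x_{j-1}-x_j$ for $1\le j\le N$.

- **Chain I.** Every client has $f_m(x)=\sum_j\psi(\Delta_j)$.
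- **Chain II.** Client $m$ holds the links $j\equiv m\pmod2$, and $f_m(x)=\psi\big((\Delta_j)_{j\equiv m}\big)$.

Each $f_m$ is nonnegative and vanishes at $x_*=(c,\dots,c)$, which has norm $B$. The linear part of $x\mapsto\Delta$ has norm at most $2$. Hence
$$\nabla^2f_m\preceq4\lambda I,\qquad\|\nabla^{p+1}f_m\|=\mathcal O(\lambda^pa^{1-p}).$$
Also $f_m$ is $L$-Lipschitz, with $L=2a\sqrt N$ for Chain I and $L=2a$ for Chain II.

We impose
$$\lambda\le aN^{3/2}/B\quad\text{(Chain I)},\qquad\lambda\le aN/B\quad\text{(Chain II)}.\tag{C1}$$
Let $f=\frac1M\sum_mf_m$ and $\varepsilon_0=\lambda B^2/(72N^2)$. We claim that
$$|x_N|\le c/2\quad\Longrightarrow\quad f(x)\ge\varepsilon_0 .$$
The hypothesis gives $\sum_j\Delta_j\ge c/2$. For Chain I, Jensen's inequality yields $f(x)\ge N\psi(c/(2N))\ge\lambda B^2/(12N^2)$. For Chain II, the odd links or the even links have norm at least $B/(\sqrt8N)$. At least a third of the clients hold each parity, so $f(x)\ge\varepsilon_0$.

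**Step 2: rotation and distant queries.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. Fix an infinitely differentiable convex function $\phi$ with $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. Then $0\le\phi'\le1$ and $\phi(t)\ge t$. For $\Gamma\ge\max\{B,1\}$, define
$$r(w)=2L\sqrt{\Gamma^2+\|w\|^2}-6L\Gamma,\qquad F_m(w)=r(w)+L\Gamma\,\phi\Big(\frac{f_m(U^\top w)-r(w)}{L\Gamma}\Big).$$
The right side is convex and nondecreasing in the pair $(f_m,r)$, so $F_m$ is convex. Moreover:

- $F_m(w)\ge f_m(U^\top w)$, with equality when $\|w\|\le\Gamma$. So $Ux_*$ is a common minimizer, with value $0$.
- For $\|w\|\ge8\Gamma$, the bound $f_m(U^\top w)\le L(\Gamma+\|w\|)$ makes the argument of $\phi$ at most $-1$. Thus $\nabla F_m(w)=\nabla r(w)$ and $F_m(w)=r(w)\ge LB\ge f(0)\ge\varepsilon_0$.
- $\nabla F_m(w)=\mathcal G_m(U^\top w,w)$, where
$$\mathcal G_m(x,w)=\phi'\,U\nabla f_m(x)+(1-\phi')\nabla r(w)$$
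and $\phi'$ is evaluated at $(f_m(x)-r(w))/(L\Gamma)$. In particular $\|\nabla F_m\|\le2L$.

For $k\ge2$, we have $\|\nabla^kr\|\le2C_kL\Gamma^{1-k}$. In the chain rule for $\nabla^kF_m$, each term containing $\phi^{(j)}$ with $j\ge2$ carries a factor $(L\Gamma)^{1-j}$. Its other factors are derivatives of $f_m$ and $r$ of positive order, which are bounded uniformly in $w,d,U,\Gamma$. Therefore
$$\|\nabla^kF_m\|\le\sup\|\nabla^kf_m\|+o(1)\qquad(\Gamma\to\infty),$$
uniformly in $w,d,U$.

Fix $\Gamma$ so large that $\nabla^2F_m\preceq5\lambda I$ and $\|\nabla^{p+1}F_m\|\le C_p'\lambda^pa^{1-p}$, where $C_p'$ depends only on $p$. Assumptions 1 and 4 then hold if
$$5\lambda\le H,\qquad C_p'\lambda^pa^{1-p}\le Q.\tag{C2}$$
Assumption 3 is automatic for Chain I. For Chain II it holds if
$$5\lambda\le\tau,\qquad8a\le\zeta.\tag{C3}$$

**Step 3: the oracle.** Fix $\pi\in(0,1]$, put $\pi'=1/(8MKR)$, and let $\alpha\in(0,c/2]$. Each call draws independent coins $b\sim{\rm Bernoulli}(\pi)$ and $b'\sim{\rm Bernoulli}(\pi')$. If $\|w\|\ge8\Gamma$, it returns $\nabla r(w)$.

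Otherwise let $x=U^\top w$. Let $i$ be the largest $j\ge1$ with $|x_j|>\alpha$, or $0$ if there is none. Obtain $x^\circ$ from $x$ by setting all coordinates after $i$ to zero, and put $g^\circ=\mathcal G_m(x^\circ,w)$.

The vector $\nabla f_m(x^\circ)$ is supported on the first $i+1$ coordinates. Let
$$e=\phi'\,\partial_{i+1}f_m(x^\circ)\,u_{i+1}$$
be the contribution of coordinate $i+1$ to $g^\circ$, with $e=0$ if $i=N$. Then $\|e\|\le a$. In Chain II, $e=0$ unless the client holds link $i+1$. The oracle returns
$$g^\circ+\Big(\frac b\pi-1\Big)e+\frac{b'}{\pi'}\big(\nabla F_m(w)-g^\circ\big),$$
which is unbiased.

The map $\mathcal G_m$ is Lipschitz in $x$, with a constant $L'$ independent of $d,U,w$. The variance is therefore at most $a^2(1-\pi)/\pi+L'^2\alpha^2N/\pi'$. Choose $\alpha$ so that the second term is at most $\sigma^2/2$. Assumption 2 then holds if
$$a^2(1-\pi)/\pi\le\sigma^2/2.\tag{C4}$$

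**Step 4: columns cannot be guessed.** We may assume that each client makes exactly $K$ calls per round. Give each client a counter $k$, initially $0$ and capped at $N$.

- In Chain I, a call increases $k$ by its coin $b$.
- In Chain II, a call increases $k$ by one if the client holds link $k+1$.
- After each round, all counters are replaced by their maximum.

The counters depend only on the coins $b$.

Define an *ideal run* with the same coins $b$ and the same algorithmic randomness. In this run $b'=0$, and the index $i$ is computed using only the coordinates $j\le k$. An ideal reply involves $u_{k+1}$ only if the counter increases, and it never involves a later column. By induction, each ideal query with counter $k$ is a function of $u_1,\dots,u_k$, the coins and the algorithmic randomness. The same holds for the output, with the final counter.

Draw $U$ uniformly at random. Given those variables, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. For an ideal query or output $w$, Markov's inequality gives
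$$\Pr\big(\|w\|<8\Gamma,\ |\langle u_j,w\rangle|>\alpha\big)\le\frac{64\Gamma^2}{\alpha^2(d-N)}.$$
There are at most $(MKR+1)N$ such events. Choose $d$ so that their union has probability at most $1/8$. The probability that some $b'$ equals $1$ is also at most $1/8$. Outside these events, the real and ideal runs coincide, by induction on the calls.

Suppose the final counter is below $N$ with probability at least $3/4$. Then, with probability at least $1/2$, either $\|\hat w\|\ge8\Gamma$ or $|\langle u_N,\hat w\rangle|\le c/2$. In both cases $F(\hat w)\ge\varepsilon_0$. So for some fixed $U$, the error is at least
$$\frac{\lambda B^2}{144N^2}.$$

**Step 5: choice of parameters.** In each case below, take the largest $\lambda$ allowed by the relevant conditions among (C1)–(C3).

*Local optimization.* Use Chain I with $\pi=1$, $N=2KR$ and $a$ sufficiently large. The final counter is at most $KR$, and $\lambda=H/5$. The error is $\Omega(HB^2/(K^2R^2))$.

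*Noise.* Use Chain I with $\pi=1/K$ and $a=s/\sqrt2$, so that (C4) holds. In one round the counter increases by at most the maximum of $M$ variables $X_m\sim{\rm Binomial}(K,1/K)$. By Jensen's inequality,
$$\mathbb E\max_mX_m\le\log(M\,\mathbb Ee^{X_1})\le\log M+2 .$$
With $N=\lceil4R(\log M+2)\rceil$, Markov's inequality gives the condition on the final counter. Here $\lambda=\Omega(\Lambda_{\rm noise})$, so the error is $\Omega\big(\Lambda_{\rm noise}B^2/(R^2\log^2(eM))\big)$.

*Heterogeneity.* We may assume $\Lambda_{\rm het}>0$. Use Chain II with $\pi=1$, $N=2R$ and $a=\zeta/8$. If $\zeta=\infty$, take $a$ sufficiently large. No client holds two consecutive links, so the final counter is at most $R$. Here $\lambda=\Omega(\Lambda_{\rm het})$, so the error is $\Omega(\Lambda_{\rm het}B^2/R^2)$. ∎

### A.3 Proofs of the Corollaries

**Proof of Corollary 4.3.** Here $s=\sqrt{R/n}$, so
$$\mathcal E=\frac1{n^2}+\frac\tau{R^2}+\min\Big\{\frac1{R^2},\ \frac1{\sqrt n},\ n^{-\frac{p-1}{2p}}R^{-\frac{3p+1}{2p}}\Big\}+\frac1{\sqrt{Mn}}.$$
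We compare each term with $1/\sqrt{Mn}$. The first is no larger, because $M\le n^3$. The second is no larger exactly when $R\ge\sqrt\tau(Mn)^{1/4}$. The last entry of the minimum is no larger exactly when $R\ge(M^pn)^{1/(3p+1)}$. Theorem 4.1 now gives sufficiency.

For necessity, Theorem 4.2 forces $\mathcal E=\mathcal O(C\log^2(eM)/\sqrt{Mn})$. For large $M$, the entry $1/\sqrt n$ cannot meet this bound. The entry $1/R^2$ meets it only if $R=\widetilde\Omega((Mn)^{1/4})$. Finally, $(Mn)^{1/4}\ge(M^pn)^{1/(3p+1)}$ because $M\le n^3$. ∎

**Proof of Corollary 4.4.** We may take $H=1/4$ and $\sigma=1$. The derivative of the logistic loss is $-1/(1+e^z)$, which has modulus at most $1$ on the strip $|\mathrm{Im}\,z|\le\pi/2$. By Cauchy's estimate, Assumption 4 holds with $Q=p!$ for every $p$.

Take $p=\max\{2,\lceil\log K\rceil\}$. Then $K\ge p+1$ and $s^{1-1/p}\le\sqrt{e/K}$. Substitute (4) into Proposition 4.7, which holds for every comparator of norm at most $B$. All resulting constants are polynomial in $p$. ∎

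## Appendix B. Auxiliary Lemmas

**Lemma B.1 (interpolation).** Let $\mathsf T_k$ be the Chebyshev polynomials. For $1\le j\le p$ and $t\in[0,1]$, set
$$\chi_j=\cos\frac{(2j-1)\pi}{2p},\qquad c_j(t)=\frac2p\sum_{k=1}^{p-1}\mathsf T_k(\chi_j)\big(\mathsf T_k(t)-\mathsf T_k(0)\big).$$
Then $\sum_jc_j(t)^2\le2p^2t^2$ and $\sum_j|c_j(t)|\le\sqrt2\,p^{3/2}t$. If $\nabla^pf$ is $Q$-Lipschitz and $\|u\|=1$, then
$$\Big\|\sum_jc_j(t)\nabla f(y+\rho\chi_ju)-\big(\nabla f(y+\rho tu)-\nabla f(y)\big)\Big\|\le\frac{2p^{3/2}Q\rho^p}{p!}\,t.\tag{5}$$

*Proof.* For $1\le k<p$ and $0\le l<p$, discrete cosine orthogonality gives
$$\sum_j\mathsf T_k(\chi_j)\mathsf T_l(\chi_j)=\frac p2\mathbf 1\{k=l\}.$$
Hence $\sum_jc_j(t)q(\chi_j)=q(t)-q(0)$ for every polynomial $q$ of degree less than $p$.

Also $|\mathsf T_k(t)-\mathsf T_k(0)|\le k\arcsin t\le k\pi t/2$, so
$$\sum_jc_j(t)^2=\frac2p\sum_{k=1}^{p-1}\big(\mathsf T_k(t)-\mathsf T_k(0)\big)^2\le\frac{\pi^2}6p^2t^2\le2p^2t^2 .$$
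The bound on $\sum_j|c_j(t)|$ follows from Cauchy–Schwarz.

Expand $x\mapsto\nabla f(y+\rho xu)$ to degree $p-1$ at zero. The polynomial part cancels in (5), and the remainder has norm at most $Q\rho^p|x|^p/p!$. The left side of (5) is therefore at most $(\sqrt2p^{3/2}t+t^p)Q\rho^p/p!$, which proves the claim. ∎

**Lemma B.2 (a Hardy-type inequality).** The inner iterates satisfy $\sum_tt\|q_t\|^2\le6\sum_tt\|z_t\|^2$.

*Proof.* From $tz_t=S_tv_t-S_{t-1}v_{t-1}$ we get
$$2t\langle z_t,v_t\rangle\ge t\|v_t\|^2+S_t\|v_t\|^2-S_{t-1}\|v_{t-1}\|^2 .$$
Summing over $t$ and applying Cauchy–Schwarz gives $\sum_tt\|v_t\|^2\le4\sum_tt\|z_t\|^2$.

We have $q_1=0$. For $t\ge2$, convexity of the squared norm gives
$$t\|q_t\|^2\le(t-1)\|v_{t-1}\|^2+2(t-1)\|z_{t-1}\|^2 .$$
Summing over $t$ completes the proof. ∎
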